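# Exact Best Responses from Finitely Many False Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the type-based method, an agent maintains Bayesian beliefs over finitely many hypothesised behaviours, or types, and responds optimally to these beliefs. Since the possible behaviours form a continuum, the types are almost always false. We ask whether this must cost anything. For repeated $n\times m$ matrix games, we show that it need not: every game has a finite set of stationary types with which the agent eventually plays exact best responses against every stationary behaviour. Moreover, if each action of the other player has probability at least $\tau$, then $(n/\tau)^{2^{O(m)}}$ types suffice, whatever the payoffs, while some games require $\Omega_m(n^{m-2})$. The upper bound rests on a geometric theorem: in every fixed dimension, a hyperplane arrangement is refined by the Voronoi diagram of polynomially many points. This also gives conforming Delaunay subdivisions of polynomial size in every fixed dimension, which to our knowledge was previously known only in the plane.

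## 1. Introduction

The type-based method replaces an infinite space of behaviours by a finite set of hypotheses. Albrecht, Crandall and Ramamoorthy (2016) study it through the algorithm *Harsanyi-Bellman Ad Hoc Coordination* (HBA). They show that incorrect types may still be optimal for a given true behaviour, and they name the construction of small type spaces with good coverage as a direction for future work.

Taken together, these two points suggest a question. Can *one finite* type space be exactly optimal against *all* behaviours in a continuum? If so, how large must it be?

A fine grid of types does not settle this. Bayes' rule selects a type by likelihood, without regard to payoffs, so the selected type may lie on the wrong side of a boundary between two best responses. To avoid all errors, the boundaries between types must contain the boundaries between best responses. However, types placed to fit one boundary can disturb another, and boundaries may be arbitrarily close and nearly parallel.

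After discussing related work in Section 2 and the model in Section 3, we make the following contributions:

- **Section 4** shows that every matrix game has a finite optimal type space.
- **Section 5** shows that $N$ hyperplanes in dimension $D$ can be fitted with $(2N)^{2^{O(D)}}$ points, for any divergence of bounded curvature. The bound does not depend on angles or distances.
- **Section 6** derives optimal type spaces of polynomial size for fixed $m$, and shows that the exponent must grow with $m$.

Section 7 concludes, and Appendix A contains the main construction.

## 2. Related Work

### 2.1. Incorrect Types in Game Theory and Artificial Intelligence

Berk (1966) showed that beliefs over incorrect models concentrate on those closest to the truth in Kullback-Leibler (KL) divergence. Esponda and Pouzo (2016) build an equilibrium concept on this fact. These works take the models as given, whereas we design them.

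Pynadath and Marsella (2007) reduce a model space by merging models which lead to the same decisions. Rahman et al. (2024) generate teammates whose best responses cover all that may be needed. Section 6 shows that, under Bayesian updating, one type per best response can be far too few.

### 2.2. Conforming Voronoi Diagrams

The regions in which types are selected form a Bregman Voronoi diagram (Boissonnat et al., 2010). If sites carry freely chosen weights, any polytopal complex can be refined by such a diagram (Perchet, 2011). Types have no such weights, since the effect of the prior vanishes.

Without weights, Salzberg et al. (1995) asked whether polynomially many sites suffice in the Euclidean plane. Bishop (2016) proved the bound $O(N^{2.5})$. This also improved the $O(N^3)$ bound of Edelsbrunner and Tan (1993) for conforming Delaunay triangulations, and Bishop lists a polynomial bound for these in higher dimensions as open. Finite constructions exist in three dimensions (Murphy et al., 2001; Cohen-Steiner et al., 2004), but their size depends on the geometry of the input. We know of no earlier bound beyond the plane which depends on $N$ alone.

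We borrow several ideas. Section 4 uses the protecting balls of the above constructions, and mirrored sites on a union of balls as in Amenta and Kolluri (2001) and Abdelkader et al. (2020). The auxiliary flats in Appendix A are in the spirit of Lipschitz stratifications (Mostowski, 1985). Angle-free estimates for projections onto subspaces were obtained by Kirchheim et al. (2009).

## 3. Model and Algorithm

We consider a repeated matrix game in which we have $n$ actions and the other player has $m\ge2$. Let $\Delta$ be the set of distributions over the other player's actions. For $0<\tau<1/m$, let $\Delta_\tau$ contain those whose entries are all at least $\tau$. A *stationary* behaviour $p\in\Delta$ draws its actions independently from $p$, and our action $a$ earns $\langle U_a,p\rangle$ against it.

**Definition 1.** A *type space* is a finite set $\Theta\subset\Delta$ of stationary behaviours with positive entries. A type is *selected* at $p$ if it maximises $\langle p,\ln\theta\rangle$ over $\theta\in\Theta$.

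HBA uses a positive prior and the product posterior, that is, Bayes' rule. Stationary types ignore our actions, so its continuation values (discounted or of finite depth) do not depend on its current action. Hence, HBA plays a best response to the posterior mean. The restriction to stationary types matters, since a single type with unbounded memory could itself count frequencies.

**Definition 2.** $\Theta$ is *optimal* on $\mathcal P\subseteq\Delta$ if, against every $p\in\mathcal P$, HBA almost surely plays a best response to $p$ in all but finitely many rounds.

**Example 1.** Suppose that we earn 1 for matching the other player's action and 0 otherwise. Let $\theta_b$ give probability $2/(m+1)$ to action $b$ and $1/(m+1)$ to every other action. Then $\langle p,\ln\theta_b\rangle=p(b)\ln2-\ln(m+1)$, so $\theta_b$ is selected exactly when $b$ is a best response. These $m$ types are optimal on $\Delta$.

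**Lemma 1.** (a) $\Theta$ is optimal on $\mathcal P$ if, whenever $\theta$ is selected at $p\in\mathcal P$,
$$\langle U_a-U_{a'},p\rangle>0\ \Rightarrow\ \langle U_a-U_{a'},\theta\rangle>0\quad\text{for all }a,a'.\tag{1}$$
(b) If $\Theta$ is optimal on $\Delta_\tau$, then every $p\in\Delta_\tau$ shares a best response with some type selected at $p$.

*Proof.* By the law of large numbers, the posterior mean almost surely approaches the convex hull of the selected types. The strict inequalities in (1) hold uniformly on this hull, which gives (a). If only one type is selected, HBA eventually plays best responses to it, which gives (b) for such $p$. These $p$ are dense, and the conclusion of (b) is preserved under limits. □

## 4. Existence of Optimal Type Spaces

Example 1 relies on symmetry, but none is needed.

**Theorem 1.** Every matrix game has a type space which is optimal on $\Delta$.

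*Proof.* Let $\mathcal H$ be the set of hyperplanes $(U_a-U_{a'})^\perp$ whose normal has entries of both signs. For other pairs of actions, (1) is automatic. Assume $\mathcal H\neq\emptyset$, and let $I(p)$ be the set of hyperplanes containing $p$.

The *ball* with centre $c\in\Delta$ and radius $r$ is $\{\theta\in\Delta:\mathrm{KL}(c\|\theta)<r\}$, and the *closed ball* is defined with $\le r$. The ball is a neighbourhood of $c$ in $\Delta$, and the closed ball shrinks to $c$ as $r\to0$. We first find finitely many balls, centred on hyperplanes, such that:

1. they cover each $\Delta\cap H$, and every vertex of $\Delta\cap H$ is a centre;
2. a closed ball with centre $c$ meets only hyperplanes in $I(c)$;
3. if two closed balls meet, then $I(c)$ and $I(c')$ are nested.

Proceed in stages $k=|\mathcal H|,\dots,1$. For $|I|=k$, let $X_I$ contain the points with $I(p)=I$ which are still uncovered or are vertices as in item 1. Points on more than $k$ hyperplanes are already covered, so the $X_I$ are compact. They are pairwise disjoint and miss the hyperplanes outside $I$. By item 2, they also miss every earlier closed ball with $I\not\subseteq I(c)$. Finite covers by sufficiently small balls centred in $X_I$ therefore preserve the requirements.

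For each ball put $h_c=\langle c,\ln c\rangle-r$. A type lies outside the ball exactly if $\langle c,\ln\theta\rangle\le h_c$. Fix $H$ with normal $\nu$. The lower convex envelope on $\Delta\cap H$ of the values $h_c$, $c\in H$, is a maximum of finitely many linear functions $\langle\cdot,x\rangle$. Each is at most $h_c$ at all centres in $H$, with equality at centres which span $H$.

For each such $x$, the function $\Psi(s)=\sum_b\exp(x_b+s\nu_b)$ is strictly convex and tends to infinity in both directions. At its minimiser, the distribution proportional to $\exp(x+s\nu)$ lies on $H$. If $\min\Psi\ge1$, this distribution would lie outside all balls centred in $H$, contradicting items 1 and 2. Thus $\Psi=1$ has two roots $s_\pm$, which give types $\theta^\pm=\exp(x+s_\pm\nu)$. Let $\Theta$ consist of all these pairs.

Each $\theta^\pm$ lies in the closed balls of centres which span $H$. Their sets $I(c)$ form a chain, whose least element must be $\{H\}$. By item 3, a ball containing $\theta^\pm$ would be centred in $H$, which the choice of $x$ excludes. Hence all types lie outside all balls. In particular, no type lies on a hyperplane, and no function $\langle\cdot,\ln\theta\rangle$ exceeds an envelope. So at each point of $\Delta\cap H$, both members of some pair for $H$ are selected.

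Suppose that $\theta$ is selected at $p$ and that $H$ strictly separates them. Then $\theta$ is selected along the segment $[\theta,p]$. Let $\theta^\pm$ be a pair selected where the segment crosses $H$. The linear functions $\langle\cdot,\ln\theta-\ln\theta^\pm\rangle$ are non-negative on the segment and vanish at an interior point, hence on all of it. But their difference is a non-zero multiple of $\langle\cdot,\nu\rangle$. This contradiction proves (1). □

The number of balls in this proof grows without bound as hyperplanes approach each other. To remove this dependence, we need a different construction.

## 5. Fitting Hyperplanes with Polynomially Many Sites

The vectors $\ln\theta$ lie on the boundary of a convex set, and selection maximises a linear function over them. We work in this generality.

**Definition 3.** A convex body $C\subset\mathbb R^D$ is *$\kappa$-round* if, at every boundary point, it contains a tangent ball of radius 1 and is contained in a tangent ball of radius $\kappa$. A *site* is a unit vector $v$, and $\xi(v)$ is the boundary point with outer normal $v$. A site in $V$ is *selected* at $x$ if it maximises $\langle x,\xi(v)\rangle$ over $V$.

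**Theorem 2.** Given a $\kappa$-round body and $N\ge1$ linear hyperplanes in $\mathbb R^D$, there is a set of at most $(2N\kappa)^{2^{O(D)}}$ sites with the following property. If $w$ is selected at a unit vector $x$, then $|x-w|<1/(100\kappa)$, and $x$ lies strictly on the same side as $w$ of every hyperplane not containing $w$.

*Proof.* The full proof is in Appendix A. In outline, we add lower-dimensional flats which record where distances between flats take prescribed ratios. Away from these, two distances either keep an almost constant ratio or stay far apart in size. We then treat the flats in order of increasing dimension. Each receives sites on it, aligned with those of nearby flats along a spanning tree, and rings of sites around it. Rings are needed only at radii comparable to one of polynomially many distances. The scales in between are skipped, however many there are. □

Sites on a hyperplane would leave HBA indifferent, so we split them.

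**Theorem 3.** Theorem 2 also holds with no site on any hyperplane, and with "weakly" in place of "strictly".

*Proof.* We use induction on $D$. For $D=1$, take $\{\pm1\}$. Otherwise, for each site $v$ of Theorem 2, consider the slice $C\cap(\xi(v)-\epsilon v+v^\perp)$ for small $\epsilon>0$.

At a boundary point $\xi(u)$, the slice has inner and outer tangent balls of radii $a(u)$ and $\kappa a(u)$, where $a(u)$ is the length of the projection of $u$ onto $v^\perp$. Thus $\max a\le\kappa\min a$, and the slice is $\kappa^2$-round after scaling. Apply the induction hypothesis to it and the hyperplanes containing $v$ (if there are none, take any one boundary point). Replace $v$ by the corresponding sites of $C$.

Selection among these sites depends only on the projection of $x$ onto $v^\perp$, which settles the hyperplanes containing $v$. As $\epsilon\to0$ the new sites tend to $v$, so by compactness the strict inequalities of Theorem 2 persist for small $\epsilon$. The size bounds multiply over $D$ dimensions and keep their form. □

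To apply these results, we extend a patch of a convex surface to a round body.

**Lemma 2.** Let $\xi_0$ be defined on a set of unit vectors, with $\langle u,\xi_0(u)-\xi_0(v)\rangle\ge a|u-v|^2$ and $|\xi_0(u)-\xi_0(v)|\le b|u-v|$, where $a>0$. Then $\xi_0/a$ agrees with $\xi$ for a $\kappa$-round body with $\kappa=1+(1+b/a)^2$.

*Proof.* Put $c(v)=\xi_0(v)/a-v$ and $R=\kappa-1$. Then
$$\langle u,c(u)-c(v)\rangle\ge\tfrac12|u-v|^2\ge|c(u)-c(v)|^2/(2R).$$
So all $c(v)$ lie in the intersection of the balls of radius $R$ centred at the points $c(u)-Ru$. An intersection of balls of radius $R$ lies in a tangent ball of radius $R$ at every boundary point, for every outer normal (Vial, 1982). Its Minkowski sum with the unit ball is the required body. □

**Corollary 1.** (a) Given $N$ affine hyperplanes and a bounded region in $\mathbb R^d$, there are $(2N)^{2^{O(d)}}$ points whose Voronoi cells, within the region, each lie weakly on one side of every hyperplane. (b) Given $N$ simplices in $\mathbb R^d$, there are $(2N)^{2^{O(d)}}$ points such that each simplex is a union of faces of their Delaunay subdivision.

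*Proof.* Scale the input into the ball of radius $1/2$. For $|y|\le3$, map the direction of $(y,1)$ to $(y,-|y|^2/2)$. Lemma 2 applies with absolute constants, and selection becomes nearest-neighbour search. Sites selected at $|y|\le2$ are within $1/10$ of $y$, so we may discard those outside the patch. Theorem 3 gives (a).

For (b), describe each simplex by $d+1$ hyperplanes and use Theorem 2. For $y\in H$ with $|y|\le2$, all nearest points lie on $H$. Within the unit ball, $H$ is therefore covered by Delaunay cells of the points on $H$. These have circumradius at most $1/10$, so the same property at their circumcentres makes them faces of the full subdivision. Every full cell meeting the input lies in the unit ball, hence on one side of each $H$. It thus intersects each simplex in a face. □

## 6. Size of Optimal Type Spaces

**Theorem 4.** Every $n\times m$ game has a type space of size at most $(n/\tau)^{2^{O(m)}}$ which is optimal on $\Delta_\tau$.

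*Proof.* Put $\xi_0(p/|p|)=\ln p$ for $p\in\Delta_{\tau/2}$. The map $p\mapsto p/|p|$ and its inverse are $2\sqrt m$-Lipschitz. By Pinsker's inequality, Lemma 2 applies with $a=1/(8m)$ and $b=4\sqrt m/\tau$, so $\kappa=\tau^{-O(1)}$.

Apply Theorem 3 to the hyperplanes $(U_a-U_{a'})^\perp$ with $U_a\ne U_{a'}$. A site selected at $p\in\Delta_\tau$ is within $1/(100\kappa)$ of $p/|p|$, so it is the direction of a type in $\Delta_{\tau/2}$. These types satisfy (1). □

The bound is independent of the payoffs. However, its exponent cannot be independent of $m$.

**Theorem 5.** For $m\ge3$ and $\tau\le1/(8m)$, there are $n\times m$ games in which every type space optimal on $\Delta_\tau$ has $\Omega_m(n^{m-2})$ types.

*Proof.* List the functions $p(b)-k/L$, for $2\le b\le m$ and $0\le k\le L$, as $f_1,\dots,f_h$. Put $f_0=f_{h+1}=0$ and $z(p)=p(1)-1/2$. For small $\delta>0$, let action $(i,\pm)$ earn
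$$i\,z(p)-\delta i^2/2\pm\delta f_i(p)/10.$$
There are $n=O(mL)$ actions. Where $z=i\delta$, every best response has index $i$, and it has the sign of $f_i$ if $f_i\neq0$.

Take $p\in\Delta_{2\tau}$ with $z(p)=\delta$, and let $\theta$ be given by Lemma 1(b). Comparing index 1 with indices 0 and 2 gives $|z(\theta)|\le2\delta$. Suppose that $|\theta(b)-p(b)|\ge6/L$ for some $b\ge2$. Then some $f_i$ has opposite signs at $\theta$ and $(p+\theta)/2$, with absolute values at least $1/L$.

Change the first entry of $\theta$ and rescale the others to obtain $\tilde\theta$ with $z(\tilde\theta)=(2i-1)\delta$. Let $\theta'$ be given by Lemma 1(b) at $p'=(p+\tilde\theta)/2\in\Delta_\tau$. Since $\theta$ is selected at $p$ and $\theta'$ at $p'$,
$$\mathrm{KL}(\tilde\theta\|\theta')\le\mathrm{KL}(\tilde\theta\|\theta)=O(h^2\delta^2).$$
So $\tilde\theta$ and $\theta'$ are within $O(h\delta)$ of $\theta$. For small $\delta$, $f_i$ has opposite signs at $\theta'$ and $p'$. As $z(p')=i\delta$, they share no best response, a contradiction.

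Hence $\Theta$ comes within $6/L$, in each coordinate, of every point of an $(m-2)$-dimensional set of volume $\Omega_m(1)$. □

## 7. Conclusion

In repeated matrix games, finitely many false types can yield exact best responses against every stationary behaviour. For fixed $m$ and $\tau$, the number required is polynomial in the number of our own actions.

Several questions remain. The polynomial bound needs $\tau>0$, because the curvature of the KL divergence is unbounded near the boundary of $\Delta$. On all of $\Delta$ we have proved only finiteness. The best exponent lies between $m-2$ and $2^{O(m)}$, and our constants are far too large for practical use. Finally, we have not treated games with several states, in which our actions affect what we observe.

## Appendix A. Proof of Theorem 2

### A.1. Flats and Frames

Write $\lambda(x)=\langle\lambda,x\rangle$. For a subspace $F$, let $x_F$ be the projection onto $F$, $x^F=x-x_F$ and $d(x,F)=|x^F|$. For sites, put $B(u,v)=\langle u,\xi(u)-\xi(v)\rangle$. The tangent balls give
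$$\tfrac12|u-v|^2\le B(u,v)\le\tfrac\kappa2|u-v|^2,\qquad|u-v|\le|\xi(u)-\xi(v)|\le\sqrt{2\kappa B(u,v)}.$$
We use these freely. We also use the *Lagrange rule*: if a site $u$ and a vector $x$ lie outside a subspace $Z$, then $\langle x,\cdot\rangle$ is maximised over $C\cap(\xi(u)+Z^\perp)$ at a point $\xi(y)$ with $x\in\alpha y+Z$, $\alpha>0$.

Put $K=100\kappa D$, $T_D=K$ and $\Lambda_D=\emptyset$, and write $\eta_j=T_j^{-10}$. Let $\mathcal F_{D-1}$ be the given hyperplanes. For $j=D-1,\dots,1$, proceed as follows:

- For each $F\in\mathcal F_j$, fix an orthonormal basis of $F^\perp$, called the *equations* of $F$. Add these to $\Lambda_{j+1}$ to obtain $\Lambda_j$.
- Put $q_j=\lceil\max(|\mathcal F_j|,|\Lambda_j|,K/\eta_{j+1})\rceil$ and $T_j=q_j^{100}$.
- Let $\mathcal F_{j-1}$ consist of all $G\cap(\lambda-k\psi/T_j)^\perp\ne G$, with $G\in\mathcal F_j$, $\lambda,\psi\in\Lambda_j$ and integers $|k|\le T_j^2$.

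The *flats* in $\mathcal F_j$ have dimension $j$, and $q_{j-1}\le q_j^{1002}$.

A *frame of level $j$* is a site $v$ and a vector $\phi$ such that $|\phi|\le\eta_j$, $\rho:=\phi(v)>0$, and $d(v,Z)\ge\rho/\eta_j$ for all $Z\in\mathcal F_{j-1}$. Put $\Phi=\Lambda_j\cup\{\phi\}$.

The *link distance* $L(u,w)$ is the least $\sigma$ such that $\xi(u)-\xi(w)=\sum\alpha_\lambda\lambda$ with $\sum|\alpha_\lambda|\le\sigma$, using only $\lambda\in\Phi$ with $|\lambda(u)|,|\lambda(w)|\le\sigma$. It is symmetric, is at least $|u-w|$, and satisfies the triangle inequality.

We say that $x$ *resolves* $F$ at $w$ if $x^F$ and $w^F$ are non-zero and form an angle below $\pi/4$. We say that $x$ is *confined* at $w$ if:

- **(C1)** $x$ resolves at $w$ every flat $F$ of dimension at least $j-1$ with $d(w,F)\ge10\phi(w)$;
- **(C2)** a positive multiple of $x$ equals $w+\delta+e$, where $|\delta|\le\phi(w)$, and $|\lambda(e)|\le\eta_j\phi(w)$ for all $\lambda\in\Phi$ with $|\lambda(w)|\le\phi(w)/\eta_j$.

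**Proposition 1.** Every frame of level $j$ has a set $W$ of at most $\prod_{j\le i<D}q_i^{O(D)}$ sites such that:

1. $L(v,w)\le T_j\rho$ for all $w\in W$;
2. some site of $W$ is within $K^{-3}\rho$ of $v$;
3. if $w$ is selected from $W$ at $x$ and all points of $[w,x]$ are confined at $w$, then $x$ resolves at $w$ every hyperplane not containing $w$.

*Proof of Theorem 2.* Take a $K^{-3}\eta_1$-net of the sphere, and unite the sets $W$ for the level-1 frames $(v,\eta_1v)$. By item 2, every unit vector $x$ has a site within $2K^{-3}\eta_1$. So a selected site $w$ satisfies $|x-w|\le\eta_1/2\le\phi(w)$. All of $[w,x]$ is then confined with $e=0$, and item 3 applies. The size is $q_1^{O(D^2)}=(2N\kappa)^{2^{O(D)}}$. (For $D=1$, take $\{\pm1\}$.) □

We prove Proposition 1 by downward induction. For $j=D$, take $W=\{v\}$ and use (C1). For $j<D$, write $q,T,\eta$ for level $j$ and $T',\eta'$ for level $j+1$. Note that $q\ge K/\eta'\ge K^{11}$ and $T'\eta'\le K^{-9}$.

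Let $R(u)$ be the distance from $u$ to the nearest flat in $\mathcal F_j$. Confinement at level $j$ implies confinement at level $j+1$ with the same $\phi$. If $R(v)\ge\rho/\eta'$, then $(v,\phi)$ is a frame of level $j+1$ and we are done. Assume therefore that $R(v)<\rho/\eta'$.

Call a point *local* if it is within $T\rho$ of $v$. Local points have $\rho/2\le\phi\le2\rho$. All sites constructed below, and those of their projections that we use, are within $q^7\rho$ of $v$. For $G\in\mathcal F_j$, local $z,z'\in G$ and $\lambda\in\Phi$,
$$|\lambda(z)-\lambda(z')|\le T^{-8}|\lambda(z)|.\tag{2}$$
Indeed, $|\lambda_G|\le2\eta|\lambda(z)|/\rho$. This is immediate for $\phi$. An equation either vanishes on $G$ or has a kernel in $\mathcal F_{j-1}$, which is at least $\rho/(2\eta)$ from $z$.

### A.2. Feet

Let $u$ be a site with $d=d(u,G)<1$, let $u'=u_G/|u_G|$, and let $\lambda(u')>0$. Follow the ray $\xi(u)_G+\gamma\lambda_G$, $\gamma\ge0$, to its last point in the projection of $C$ onto $G$. This point is $\xi(g)_G$ for a site $g\in G$, the *foot of $u$ along $\lambda$*. Since $B(u',g)+\gamma\lambda(u')=B(u',u)\le\kappa d^2$,
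$$|g-u|\le3\sqrt\kappa\,d,\qquad\gamma\le\kappa d^2/\lambda(u'),\qquad\xi(g)-\xi(u)-\gamma\lambda\perp G.\tag{3}$$

Let $g_1$ be the foot of $v$ along $\phi$ on the nearest flat $G_1\in\mathcal F_j$. By (3), $L(v,g_1)\le q^3\rho$.

We add further feet as in the algorithm of Prim (1957). Among all existing feet $u$ and all flats $G\in\mathcal F_j$ without a foot, take the pair with least $d=d(u,G)$. Stop if there is none with $d\le q^3\rho$.

Let $G'$ be the flat of $u$. By (2) on $G'$, we have $d>0$ and $d(u',G')\ge d(u'_{G'},G)\ge d/2$. So, up to sign, an equation $\lambda$ of $G'$ has $\lambda(u')\ge d/(2\sqrt D)$. Give $G$ the foot $g$ of $u$ along $\lambda$. By (3), $L(u,g)\le qd$.

For any two feet $g\in G$ and $g'\in G'$, we claim that
$$L(g,g')\le2q^2\,d(g,G').\tag{4}$$
Number the feet in order of creation, and let $d_b$ be the distance used at step $b$. For $a<b$, the greedy choice gives $d_{a+1},\dots,d_b\le d(g_a,G_b)$.

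The tree path from $g_a$ to $g_b$ uses only distances at most $\max(d_{a+1},\dots,d_b)$. To see this by induction on $b$, let $g_i$ be the parent of $g_b$. If $i\ge a$, use the pair $(a,i)$. If $i<a$, use $(i,a)$ together with $d_{i+1},\dots,d_a\le d_b$.

The path has at most $q$ edges, so $L(g_a,g_b)\le q^2d(g_a,G_b)$. Finally, (2) gives $d(g_a,G_b)\le2d(g_b,G_a)$, which proves (4) in either order.

### A.3. Rings and Children

Let $g\in G$ be a foot, and let $\psi\in\pm\Phi$ have $\ell=\psi(g)>0$. The *section* of $(g,\psi)$ consists of the sites $u$ with $\xi(u)-\xi(g)\perp G\cap\psi^\perp$. The *radius* of such a site is $r=\sqrt{B(g,u)}$, so that
$$(\xi(u)-\xi(g))_G=-(r^2/\ell)\,\psi_G.\tag{5}$$
A *ring* is the part of a section with one radius. The *window* is the part with
$$q^{-20}\ell\le r\le\min(q^{20}\ell,\ q^2\rho).$$
In the window, $|u-g|\le\sqrt2\,r$ and
$$r/K\le d(u,G)\le2r,\qquad L(g,u)\le q^{21}r.\tag{6}$$
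The link bound follows from (5). The lower bound follows from
$$r^2\le\langle u-g,\xi(u)-\xi(g)\rangle\le\sqrt{2\kappa}\,r\,d(u,G)+r^2/T,$$
where we used (2) and (5).

In every window, take a maximal $q^{-30}\ell$-separated set. In the window of $(g_1,\phi)$, let it contain $v$ if $v$ lies there. Extend each chosen point to a maximal $q^{-30}\ell$-separated subset of its ring. The resulting points $u$ with $R(u)\ge r/q^3$ are the *children*. There are $q^{O(D)}$ of them, and each remembers its ring. A nearest flat of a child has a foot, because the other flats are more than $q^3\rho$ from $g$.

Call a ring *sparse* if no $\lambda\in\Lambda_j$ has $q^{-10}r\le|\lambda(g)|\le q^{10}r$. On a sparse ring, $R(u)\ge d(u,G)/2$, so all chosen points are children. Indeed, a flat $G'\in\mathcal F_j$ either has $d(g,G')>q^{10}r$, or has $d(g,G')\le\sqrt Dq^{-10}r$. In the second case, (2) gives $d(u,G')\ge d(u,G)-2d(g,G')$.

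Each child receives a frame $(u,\phi_u)$ of level $j+1$:

- A *sparse* child lies on a sparse ring. Put $G_u=G$.
- A *remote* child is not sparse and has $R(u)\ge\phi(u)/\eta'$. Put $\phi_u=\phi$.
- Every other child is *ordinary*. Let $G_u$ be a nearest flat in $\mathcal F_j$.

For sparse and ordinary children, let $\phi_u$ have length $\eta'/2$ and the direction of $u^{G_u}$. In all cases $\rho_u:=\phi_u(u)\le\eta'R(u)$, as a frame requires. Let $W_u$ be given by induction, and let $W$ consist of the feet and all $W_u$.

For $w\in W_u$, we have $|w-u|\le T'\rho_u\le K^{-9}R(u)$. Expanding $\phi_u$ in the equations of $G_u$, if $u$ is not remote, gives $L(u,w)\le4r$. Also, $w$ is at least $r/(2q^3)$ from every flat in $\mathcal F_j$. Linking $w$ to $u$, then to the foot of its ring by (6), then to any other foot by (4), we obtain
$$L(w,g)\le q^{25}d(w,G)\quad\text{for all }w\in W\text{ and all feet }g\in G.\tag{7}$$

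Item 1 of Proposition 1 follows by taking $g=g_1$. For item 2, note that $v$ lies in the section of $(g_1,\phi)$ with radius at most $KR(v)\le q\rho$. If it lies below the window, then $g_1$ is close enough. Otherwise $v$ is a child with $\rho_v\le\eta'R(v)<\rho$, and induction applies.

### A.4. Three Estimates

For item 3, let $w$ be selected from $W$ at $x$, with $[w,x]$ confined at $w$. Every point of this segment satisfies the same assumptions. Given a foot $g\in G$ and $\psi\in\pm\Phi$ with $\ell=\psi(g)>0$, put $\mu=\psi(x_G)/\ell$.

**Lemma 3.** If $\ell\le T\rho$, then $\mu>0$, and $|\lambda(x_G)/\mu-\lambda(g)|\le\ell/T$ for all $\lambda\in\Phi$ with $|\lambda(g)|\le T\ell$.

*Proof.* Let $Z\in\mathcal F_{j-1}$ lie in $G$, with unit normal $\nu\in G$. Since $d(w,Z)\ge\rho/(2\eta)$ and $|w-g|\le2T\rho$, the values $\nu(w)$ and $\nu(g)$ have the same sign, say positive, and $w^Z$ forms an angle below $\pi/4$ with $\nu$. By (C1), $\nu(x_G)>0$.

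Thus, for equations $\lambda$ and $\pm\psi$, each $\lambda-k\psi/T$ with $|k|\le T^2$ has the same sign at $x_G$ as at $g$. This proves the lemma when $\phi$ is not involved.

Otherwise, $\ell\ge\rho/(2T)$. Scale $x$ as in (C2), and let $\chi\in\pm\Phi$ have $|\chi(g)|\le T^2\rho$. Applying (C2) to $\chi$ and to the equations of $G$ gives $|\chi(e_G)|\le4\sqrt D\eta\rho$. Applying (2) to $(w+\delta)_G$ then gives $|\chi(x_G)-\chi(g)|\le T^{-5}\rho$. Use this for $\chi=\psi$ and $\chi=\lambda$. □

**Lemma 4.** If $q^{-15}\ell\le t\le\min(q^{15}\ell,\rho)$ and $d(w,G)\le5t/\eta'$, then $|x^G/\mu-w^G|\le t$.

*Proof.* There are at most $q$ feet. Choose $t'\in[t/2,t]$ which differs by at least $t/(5q)$ from $|g'^G-w^G|$ for every foot $g'$.

At $x=w$, the quantity to be bounded is below $t/2$, by (2). If the lemma fails, we may therefore move $x$ along the segment and rescale it so that $\mu=1$ and $|x^G-w^G|=t'$. Then $x^G$ is at least $t/(5q)$ from every $g'^G$, including $g^G=0$, and $|x^G|\le6t/\eta'$.

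Apply the Lagrange rule to $g+x^G$, with the site $g$ and $Z=G\cap\psi^\perp$. It gives $y$ in the section with $g+x^G\in\alpha y+Z$. Since $y$ scores at least as well as $g$ at $g+x^G$, we have $|y-g|\le2\sqrt\kappa|x^G|$. From $\ell=\alpha\psi(y_G)$ and (2), $|\alpha-1|\le1/T$. Also $y^G=x^G/\alpha$.

The radius of $y$ is therefore between $t/q^2$ and $qt$, so $y$ is in the window. Let $u^*$ be a chosen point within $q^{-15}t$ of $y$. Its radius is also at most $qt$.

If a flat $G'\in\mathcal F_j$ is within $t$ of $y$, it has a foot $g'$. By (2) on $G'$,
$$d(y,G')\ge|y^G-(y_{G'})^G|\ge|x^G-g'^G|-2qt/T.$$
Hence $R(u^*)\ge t/(6q)$, and $u^*$ is a child. As $\rho_{u^*}\le\eta'd(u^*,G)\le7t$, some $w^*\in W$ is within $t/K^2$ of $y$.

Put $e=x-\alpha y\in G$. Since $w$ is selected,
$$0\ge\langle x,\xi(w^*)-\xi(w)\rangle=\alpha\big(B(y,w)-B(y,w^*)\big)+\langle e,\xi(w^*)-\xi(w)\rangle.\tag{8}$$
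Here $|y-w|\ge t/3$, so the first term is at least $t^2/20$.

By (7), both $w$ and $w^*$ have link distance at most $\sigma=q^{26}t$ from $g$. For $|\lambda(g)|\le\sigma$, Lemma 3 and (2) give $|\lambda(e)|\le5\sigma/T$. So the last term of (8) has absolute value at most $10\sigma^2/T=10q^{-48}t^2$, a contradiction. □

**Lemma 5.** Let $G$ have a foot, and let $F$ be a flat of dimension at least $j$ with $w\notin F$ and $d(w,F)\ge2d(w,G)$. Then $x$ resolves $F$ at $w$.

*Proof.* By (C1), we may assume $d(w,F)<20\rho$. Put $f=d(g,F)$. By (2), $|w^F-g^F|\le d(w,G)+f/T$, so $d(w,F)/3\le f\le2d(w,F)$.

Let $\pm\psi$ be the equation of $F$ which is largest in absolute value at $g$, so that $f/\sqrt D\le\ell\le f$. Lemma 4 applies with $t=\ell/100$. Together with Lemma 3 and (2), it gives
$$|(x/\mu-w)^F|\le t+(\sqrt D+1)f/T\le d(w,F)/25.\qquad\square$$

### A.5. Completing the Induction

If $w$ is a foot, Lemma 5 proves item 3. Otherwise $w\in W_u$ for a child $u$. It suffices to show that $x$ is confined in the frame of $u$, since the same argument then covers $[w,x]$ and induction applies. This is immediate if $u$ is remote.

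In the other cases, put $G=G_u$ with foot $g$, and $d=d(u,G)$. Then $0.4\eta'd\le\phi_u(w)\le0.6\eta'd$. We claim that a positive multiple of $x$ equals $w+\delta+e$, with
$$|\delta|\le0.4\eta'd,\qquad e\in G,\qquad|\lambda(e)|\le q^{-3}d\ \text{ for all }\lambda\in\Lambda_j\text{ with }|\lambda(g)|\le5d.\tag{9}$$

By (2), this covers every equation with $|\lambda(w)|\le3d$. As $\phi_u(e)=0$, it gives (C2). It also gives (C1) for flats with $d(w,F)\le3d$, since then $|(\delta+e)^F|\le2\phi_u(w)$. Lemma 5 handles the remaining flats. It remains to prove (9).

**Ordinary children.** Let the ring of $u$ have foot $g_0\in G_0$ and radius $r$, so that $r/q^3\le d\le2r$. By (4), $|g-g_0|\le8q^2r$. There is $\psi\in\pm\Lambda_j$ with
$$q^{-13}r\le\psi(g)\le2q^{10}r.$$
If $|g-g_0|\le q^{-10}r/2$, take an equation which shows that the ring is not sparse. Otherwise, (4) gives $d(g,G_0)\ge q^{-12}r/4$, and we take the largest equation of $G_0$ at $g$.

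Lemma 4 now applies with $t=0.4\eta'd$, which is at most $\rho$ because $u$ is not remote. Take $\delta=x^G/\mu-w^G$ and $e=x_G/\mu-w_G$. Lemma 3 and (2) give $|\lambda(e)|\le(\ell+5d)/T$, which proves (9).

**Sparse children.** Let the ring belong to $(g,\psi)$ and have radius $r$. Call an equation *inner* if $|\lambda(g)|<q^{-10}r$. By sparseness, every equation with $|\lambda(g)|\le10r$ is inner. By Lemma 3, inner equations satisfy $|\lambda(x_G)|\le2\mu q^{-10}r$.

For any child $u'$ of this ring and $w'\in W_{u'}$, item 1 expresses $\xi(w')-\xi(u')$ through $\phi_{u'}$ and inner equations, with coefficients of total size at most $r$. Recall that $\phi_{u'}\perp G$.

Comparing $w$ with the site $g$ and using (5),
$$0\le\langle x,\xi(w)-\xi(g)\rangle\le-\mu r^2+2\mu q^{-10}r^2+|x^G|Kr/2.$$
Hence $|x^G|\ge\mu r/K>0$. Apply the Lagrange rule to $x$, with the site $u$ and $Z=G$. After rescaling, $x=y+e$ with $y$ on the ring and $e\in G$. Now $|x^G|\le2r$, so $\mu\le2K$, and inner equations satisfy
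$$|\lambda(e)|\le5Kq^{-10}r\le q^{-3}d.$$

Some child $u^*$ of the ring is within $q^{-10}r$ of $y$, and $\rho_{u^*}\le\eta'r$. So some $w^*\in W_{u^*}$ is within $2K^{-3}\eta'r$ of $y$. Since $\xi(u^*)-\xi(u)\perp G$, inequality (8) with $\alpha=1$ gives
$$|y-w|^2\le\kappa(2K^{-3}\eta'r)^2+20Kq^{-10}r^2\le(0.4\eta'r/K)^2.$$
As $d\ge r/K$, (9) holds with $\delta=y-w$. This proves Proposition 1. □
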